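\documentclass[11pt]{amsart}

\usepackage{mathtools}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\numberwithin{equation}{section}

\title[A short proof of regularity in a Stopper vs.\ Singular-Controller Game]{A short proof of global regularity in a\\ Stopper vs.\ Singular-Controller Game}
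\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35R35, 35B50, 49N60, 60G40, 91A15, 93E20}
\keywords{free-boundary problems, maximum principle, parabolic scaling, singular control, optimal stopping}

\begin{document}

\begin{abstract}
We consider a finite-horizon zero-sum game between a stopper and a singular-controller of a one-dimensional diffusion, with constant or linear volatility and with convex, monotone and non-degenerate data. Bovo and Milazzo proved that its value function $v$ is of class $C^1$ before the terminal time and that $v_x$ is of class $C^1$ off the stopping boundary.

We give a short proof of their theorem, starting from the same known properties of the game. One lemma, which compares a function with a shifted parabolic dilation of itself, treats both free-boundaries. The new arguments use only calculus. They make an assumption on transition densities unnecessary, and they also show that both boundaries are locally Lipschitz before the terminal time, wherever they lie inside the state space.
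\end{abstract}

\maketitle

\section{Introduction}
In a zero-sum game between a stopper and a singular-controller, one player steers a diffusion $X$ with a process of bounded variation and the other decides when the game ends. The controller pays the stopper a running cost, a terminal cost and an amount proportional to the total variation of the control. When the horizon $T$ is finite, the value function $v$ solves a parabolic variational inequality with an obstacle constraint $v\ge g$ and a gradient constraint $|v_x|\le\alpha_0$.

Existence of the value and its Sobolev regularity are established in \cite{BDI} on the whole space and in \cite{BDhalf} on the half-line. In \cite{BDsaddle}, Bovo and De Angelis study a class of games whose state space $\cO$ is $\R$ or $(0,\infty)$. They construct a saddle point from two continuous curves: the game is stopped when $X$ falls to $a(t)$, and $X$ is reflected downwards at $b(t)$. In \cite[Th.\ 3.8]{BM}, Bovo and Milazzo go on to prove that $v\in C^1([0,T)\times\cO)$ and that $v_{tx}$ and $v_{xx}$ are continuous off the curve $a$. Their proof \cite[Secs.\ 4--6]{BM}, the only one we know of, is probabilistic and in the spirit of \cite{DP}. It rests on the continuity of two families of hitting times with respect to the starting point. At the curve $b$ this takes a local time estimate, Blumenthal's zero-one law and an argument of Cox and Peskir \cite{CP}. Separate estimates are then needed for $v_t$, $v_{tx}$ and $v_{xx}$, and the second of them assumes that a transition density is continuously differentiable.

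We prove the same theorem (Theorem \ref{thm:main}) under the hypotheses of \cite{BM}, minus the one on the density. The argument has two parts. The first is a local lemma about a non-negative function $w$ that is $C^1$ and monotone in space and solves a parabolic equation where it is positive. If the boundary of $\{w>0\}$ is a continuous curve, and the spatial derivative of the source term has the right strict sign there, then
\begin{equation}\label{eq:intro}
|w_t|\le C(w+|w_x|)
\end{equation}
near that curve (Lemma \ref{lem:key}). The right-hand side vanishes on the curve, so $w_t$ is continuous across it. We use the lemma for $w=v-g$ at $a$ and for $w=\alpha_0-v_x$ at $b$. The latter use requires continuity of $v_{xx}$, and this is the second part: it follows in a few lines from the variational inequality and the monotonicity of $v_x$ (Proposition \ref{prop:fit}). As a by-product, the boundaries are locally Lipschitz on $[0,T)$ wherever they lie in $\cO$ (Corollary \ref{cor:lip}). The only facts we import are results of \cite{BDhalf,BDsaddle,BDI} from which \cite{BM} also starts. Nothing proved in \cite{BM} is used.

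Several of the underlying ideas are classical. Bounding one derivative by a multiple of a derivative of constant sign, through the maximum principle, is a standard route to Lipschitz free-boundaries. See \cite{Caf,CPS} for obstacle problems, \cite{SS} for singular control and \cite[Th.\ 4.1]{CQ} for a recent elliptic version; related probabilistic arguments are in \cite{DS} and \cite[Sec.\ 2.1]{DL}. Scaling has long been used to obtain regularity in time, for instance in \cite{BC} and, for optimal stopping, in \cite{JLL}. The link between convexity and smooth-fit is familiar from stationary singular control (see, e.g., \cite{Ma}). Estimates like \eqref{eq:intro} are usually derived by differentiating the equation, after a penalisation or once the derivatives are known to be bounded. Here we compare $w$ directly with a dilated copy of itself, and we choose a weight which keeps both of the points being compared off the free-boundary. Hence no prior information on $w_t$ near the boundary is needed, and no regularity theory for obstacle problems.

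We also mention the blow-up analysis of \cite{BDM} for one-dimensional parabolic obstacle problems. It gives continuity of the time derivative at almost every time, and at every time if the solution is non-decreasing in the time to maturity. The function $\alpha_0-v_x$ has the opposite monotonicity. Lemma \ref{lem:key} asks for no monotonicity in time, which is why it covers both boundaries.

Section \ref{sec:setting} describes the game and the assumptions. Section \ref{sec:main} lists the known facts that we need and states the main theorem. The lemma is proved in Section \ref{sec:key}, and it is applied at $a$ in Section \ref{sec:a} and at $b$ in Section \ref{sec:b}.

\section{The game and the standing assumptions}\label{sec:setting}

Let $T\in(0,\infty)$, $r\ge0$ and $\alpha_0>0$, let $\cO$ be $\R$ or $(0,\infty)$, and let $W$ be a Brownian motion on a filtered probability space. Starting from $(t,x)\in[0,T]\times\cO$, the stopper selects a stopping time $\tau\le T-t$. The controller selects an adapted c\`adl\`ag process $\nu$, with $\nu_{0-}=0$ and square-integrable total variation $|\nu|_{T-t}$. The state follows
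\[
X_s=x+\int_0^s\mu(X_u)\,\ud u+\int_0^s\sigma(X_u)\,\ud W_u+\nu_s
\]
until its exit time $\tau_\cO$ from $\cO$. On the half-line, controls may not make $X$ jump below zero. With $\rho=\tau\wedge\tau_\cO$, the stopper's expected payoff is
\[
\cJ_{t,x}(\tau,\nu)=\E\Big[\e^{-r\rho}g(t+\rho)+\int_0^\rho\e^{-rs}h(t+s,X_s)\,\ud s+\int_{[0,\rho]}\e^{-rs}\alpha_0\,\ud|\nu|_s\Big],
\]
see \cite[Sec.\ 2]{BDsaddle}. We write $\Theta(t,x)\coloneqq\dot g(t)-rg(t)+h(t,x)$.

Neighbourhoods are taken relative to $[0,T]\times\cO$, and time derivatives at $t=0$ are one-sided. The class $C^{1,2}$ consists of the functions $f$ for which $f,f_t,f_x,f_{xx}$ are continuous, and $C^\gamma_{\ell oc}$ of those that are locally $\gamma$-H\"older in the parabolic distance. The next two assumptions restate \cite[Ass.\ 2.2 and 2.4]{BM}. In them, $\gamma\in(0,1)$, $p\ge1$ and $c,\sigma_0,\sigma_1>0$ are constants.

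\begin{assumption}[{\bf Dynamics}]\label{ass:1}
The coefficients satisfy:
\begin{itemize}
\item[i)] $\sigma(x)=\sigma_0$ if $\cO=\R$, and $\sigma(x)=\sigma_1x$ if $\cO=(0,\infty)$;
\item[ii)] $\mu\in C^2(\cO)$ is convex and of linear growth, with $\sup_\cO\mu_x<\infty$, $\mu_{xx}\in C^\gamma_{\ell oc}(\cO)$ and $|\mu_x(x)-\mu_x(y)|\le c(1+|x|^p+|y|^p)|x-y|$;
\item[iii)] on the half-line, $\mu(0)=0$ and $\mu_x(0+)$ is finite.
\end{itemize}
\end{assumption}

\begin{assumption}[{\bf Payoff}]\label{ass:2}
The functions $g$ and $h$ satisfy:
\begin{itemize}
\item[i)] $g\in C^1([0,T])$ has a $\gamma$-H\"older derivative, $h,h_x,h_{xx}\in C^\gamma_{\ell oc}([0,T]\times\cO)$ and $|h|+|h_x|\le c(1+x^2)$;
\item[ii)] $h_x\ge0$, $h_{xx}\ge0$, and $t\mapsto\sup_{x\in\cO}h_{xx}(t,x)$ is locally bounded on $[0,T)$;
\item[iii)] for $f=\Theta$ and for $f=h_x$,
\[
0\le f(s,x)-f(t,x)\le c(1+|x|^p)(t-s),\qquad 0\le s<t\le T,\ x\in\cO;
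\]
\item[iv)] $-\infty<\inf_{[0,T]\times\cO}\Theta<0$, and $\sup_{x\in\cO}\Theta(t,x)>0$ for each $t<T$;
\item[v)] on the half-line, $\Theta(\cdot,0)$ is negative and non-increasing.
\end{itemize}
\end{assumption}

By i) and iii), both $\Theta$ and $h_x$ are locally Lipschitz in $(t,x)$.

\section{Known results and the main theorem}\label{sec:main}

The two propositions in this section come from \cite{BDhalf,BDsaddle,BDI}. They are among the facts recalled in \cite[Sec.\ 3]{BM} before the proof there begins.

\subsection{The value function}
Under Assumptions \ref{ass:1} and \ref{ass:2} the game has a value, $v(t,x)=\inf_\nu\sup_\tau\cJ_{t,x}(\tau,\nu)=\sup_\tau\inf_\nu\cJ_{t,x}(\tau,\nu)$, with $v\ge g$ and $v(T,\cdot)=g(T)$. The continuation, stopping and inaction regions are the subsets of $[0,T]\times\cO$ given by
\[
\cC\coloneqq\{v>g\},\qquad\cS\coloneqq\{v=g\},\qquad\cI\coloneqq\{v_x<\alpha_0\}.
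\]

\begin{proposition}\label{prop:known}
Under Assumptions \ref{ass:1} and \ref{ass:2}:
\begin{itemize}
\item[i)] $v\in C([0,T]\times\cO)$, $v_x\in C([0,T)\times\cO)$, the weak derivatives $v_t$ and $v_{xx}$ are locally integrable on $[0,T)\times\cO$, and
\begin{equation}\label{eq:VI}
v_t+\tfrac{\sigma^2}{2}v_{xx}+\mu v_x-rv+h\ge0\qquad\text{a.e.\ in $\cC$};
\end{equation}
\item[ii)] $0\le v_x\le\alpha_0$, and $v_x$ is non-decreasing in $x$ and non-increasing in $t$;
\item[iii)] on $\cC\cap\cI$, the functions $v$ and $v_x$ are of class $C^{1,2}$ and
\begin{align}
v_t+\tfrac{\sigma^2}{2}v_{xx}+\mu v_x-rv+h&=0,\label{eq:PDE}\\
v_{tx}+\tfrac{\sigma^2}{2}v_{xxx}+(\mu+\sigma\sigma_x)v_{xx}-(r-\mu_x)v_x+h_x&=0.\label{eq:PDEx}
\end{align}
\end{itemize}
\end{proposition}

The existence of the value, part i) and the bound $v_x\le\alpha_0$ are contained in \cite[Th.\ 3.3]{BDI} and \cite[Th.\ 2.3]{BDhalf}; see also \cite[Eq.\ (2.6)]{BDsaddle}. The rest of ii) is \cite[Props.\ 3.1, 3.5 and 4.5]{BDsaddle}. Part iii) is interior regularity for linear parabolic equations; see \cite[Th.\ 4.2]{BDsaddle} and \cite[Ch.\ 3]{Fri}. It includes the points with $t=0$, because the equations run backwards in time.

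\subsection{The two boundaries}
For $t\in[0,T)$ put
\[
a(t)\coloneqq\inf\{x\in\cO:v(t,x)>g(t)\},\qquad b(t)\coloneqq\sup\{x\in\cO:v_x(t,x)<\alpha_0\},
\]
where $\inf\varnothing=\infty$ and $\sup\varnothing=\inf\cO$. By Proposition \ref{prop:known}, a point $(t,x)\in[0,T)\times\cO$ lies in $\cC$ exactly when $x>a(t)$, and in $\cI$ exactly when $x<b(t)$. Let $\underline\Theta(t)\coloneqq\inf\{x\in\cO:\Theta(t,x)>0\}$. Our last assumption consists of \cite[Ass.\ 3.2]{BM} and the condition $b>\inf\cO$, which is imposed in \cite[Sec.\ 3.2]{BM} too.

\begin{assumption}\label{ass:3}
We require that:
\begin{itemize}
\item[i)] $h_x(t,x)>0$ at all $(t,x)\in[0,T]\times\cO$ with $x\le\underline\Theta(t)$;
\item[ii)] for each $t<T$,
\[
\liminf_{y\to\infty}\E\Big[\int_0^{\tau_a}\e^{-\int_0^s(r-\mu_x(Y_u))\ud u}h_x(t+s,Y_s)\,\ud s\Big]>\alpha_0,
\]
where $\ud Y=(\mu+\sigma\sigma_x)(Y)\ud s+\sigma(Y)\ud W$, $Y_0=y$ and $\tau_a=\inf\{s\ge0:Y_s\le a(t+s)\}\wedge(T-t)$;
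\item[iii)] for each $t<T$, $b(t)>\inf\cO$ and $h_{xx}(t,b(t))+\mu_{xx}(b(t))>0$.
\end{itemize}
\end{assumption}

Condition ii) enters only through the next statement, for which we refer to \cite[Prop.\ 3.7, Cors.\ 4.6, 6.3 and 6.7]{BDsaddle}.

\begin{proposition}\label{prop:bdry}
Under Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3}, the maps $a:[0,T)\to\cO\cup\{\inf\cO\}$ and $b:[0,T)\to\cO$ are continuous, and $a\le\underline\Theta$.
\end{proposition}

If $a(t)\in\cO$, then $v_x(t,a(t))=0<\alpha_0$. Together with $b>\inf\cO$, this gives $a<b$ on $[0,T)$.

\subsection{Main result}
From here on, Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3} are in force. The following is \cite[Th.\ 3.8]{BM} without the hypothesis \cite[Ass.\ 3.4]{BM} on the density of $Y$. Its proof draws on Sections \ref{sec:key}--\ref{sec:b}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3},
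\[
v\in C\big([0,T]\times\cO\big)\cap C^1\big([0,T)\times\cO\big)\qquad\text{and}\qquad v_x\in C^1\big(\cC\cup\inter(\cS)\big).
\]
\end{theorem}

\begin{proof}
Continuity of $v$ is part of Proposition \ref{prop:known}. The function $v_x$ vanishes on $\inter(\cS)$, and it is $C^1$ on the relatively open set $\cC$ by Theorem \ref{thm:b}. It remains to see that $v$ is $C^1$ near each $(t_0,x_0)\in[0,T)\times\cO$. If $x_0<a(t_0)$, then $v=g$ nearby. The case $x_0=a(t_0)$ is Theorem \ref{thm:a}. If $x_0>a(t_0)$, pick $y\in(a(t_0),b(t_0))$ and write
\[
v(t,x)=v(t,y)+\int_y^xv_x(t,\xi)\,\ud\xi .
\]
For $(t,x)$ near $(t_0,x_0)$, the point $(t,y)$ is in $\cC\cap\cI$ and the segment of integration is in $\cC$. Hence both terms are $C^1$.
\end{proof}

\section{Comparison with a parabolic dilation}\label{sec:key}

This section does not involve the game. The coefficient $\sigma$ is as in Assumption \ref{ass:1}.

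\begin{lemma}\label{lem:key}
Let $U\subseteq[0,T)\times\cO$ be a relatively open neighbourhood of $(t_0,x_0)$. Let $F=F(t,x,u,q)$ be locally Lipschitz on $U\times\R^2$, with continuous derivatives $F_x$ and $F_q$. Let $w:U\to[0,\infty)$ be such that $w,w_x\in C(U)$, $w\in C^{1,2}(\{w>0\})$ and
\begin{equation}\label{eq:w}
w_t+\tfrac{\sigma^2}{2}w_{xx}+F(t,x,w,w_x)=0\qquad\text{on $\{w>0\}$}.
\end{equation}
Suppose that, for a continuous function $\beta$ with $\beta(t_0)=x_0$, either
\begin{equation}\label{eq:plus}
\{w>0\}=U\cap\{x>\beta(t)\},\qquad w_x\ge0,\qquad F_x(t_0,x_0,0,0)>0,
\end{equation}
or
\begin{equation}\label{eq:minus}
\{w>0\}=U\cap\{x<\beta(t)\},\qquad w_x\le0,\qquad F_x(t_0,x_0,0,0)<0.
\end{equation}
Then, on some neighbourhood of $(t_0,x_0)$, the function $w$ is of class $C^1$ and $|w_t|\le C(w+|w_x|)$ for a constant $C$.
\end{lemma}

The idea is to move $w$ in time by a parabolic dilation of ratio $1\pm\eps$. This preserves the principal part of the equation and changes the other terms by $O(\eps)$. A further shift in space by $K\eps$ gains a multiple of $K\eps$ in the source term, which absorbs the error when $K$ is large.

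\begin{proof}
\textbf{Step 1: normalisation.} Let $\phi(y)=x_0\pm\sigma_0y$ if $\cO=\R$ and $\phi(y)=x_0\e^{\pm\sigma_1y}$ otherwise, with the plus sign under \eqref{eq:plus} and the minus sign under \eqref{eq:minus}. This is Lamperti's change of variable. Since $(\phi')^2=\sigma^2(\phi)$, the function $w(t,\phi(y))$ solves \eqref{eq:w} with $1$ in place of $\sigma$ and with
\[
F\Big(t,\phi(y),u,\frac{q}{\phi'(y)}\Big)-\frac{\phi''(y)}{2\phi'(y)}\,q
\]
in place of $F$. The $y$-derivative of this expression at $(t_0,0,0,0)$ is $\phi'(0)F_x(t_0,x_0,0,0)>0$. We may therefore assume that $\sigma\equiv1$, $x_0=0$ and \eqref{eq:plus} holds.

Every zero of $w$ is a minimum, so
\begin{equation}\label{eq:zero}
w_x=0\quad\text{on $\{w=0\}$}.
\end{equation}
In particular $w=w_x=0$ at $(t_0,0)$. Take $\kappa,L>0$ and a neighbourhood $B$ of $(t_0,0,0,0)$ in $U\times\R^2$, which is a product of intervals, such that on $B$ we have $F_x\ge\kappa$, $|F|\le L$ and $F$ is $L$-Lipschitz in each variable. By continuity, there are $\delta>0$ and $0\le t_1\le t_0<S<T$, with $t_1<t_0$ unless $t_0=0$, such that
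\[
(t,x,w,w_x)\in B\ \text{ on }\ Q\coloneqq[t_1,S]\times[-2\delta,2\delta]\qquad\text{and}\qquad|\beta|<\delta\ \text{ on }\ [t_1,S].
\]
On $[t_1,S]$, then, $w(\cdot,-\delta)=0$ while $w(\cdot,\delta)$ is positive and $C^1$. Set
\[
M\coloneqq3T\max_{t\in[t_1,S]}\big|\partial_t\log w(t,\delta)\big|.
\]

\textbf{Step 2: comparison.} Let $K\ge\delta$ be a constant to be chosen. Fix $s\in(t_1,S)$, let $0<\eps\le\min\{\frac{s-t_1}{3T},\frac{\delta}{K+\delta}\}$, and let $\theta$ be $1+\eps$ or $1-\eps$. For $(t,x)\in R\coloneqq[s,S]\times[-\delta,\delta]$ define
\[
\hat t\coloneqq S-\theta^2(S-t),\qquad\hat x\coloneqq\theta x+K\eps .
\]
Then $(\hat t,\hat x)\in Q$ and
\begin{equation}\label{eq:shift}
|\hat t-t|\le3T\eps,\qquad\hat x-x\ge(K-\delta)\eps\ge0 .
\end{equation}
We claim that, for a suitable $K$ independent of $s$ and $\eps$,
\begin{equation}\label{eq:comp}
z(t,x)\coloneqq w(t,x)-\e^{M\eps}w(\hat t,\hat x)\le0\qquad\text{on $R$}.
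\end{equation}
This holds for $x=-\delta$, where $w(t,x)=0$. It holds for $t=S$, since then $\hat t=t$ and $w_x\ge0$. It holds for $x=\delta$, since $w(t,\delta)\le\e^{M\eps}w(\hat t,\delta)\le\e^{M\eps}w(\hat t,\hat x)$ by \eqref{eq:shift} and the choice of $M$.

Suppose that \eqref{eq:comp} fails. Then $\e^{(2L+1)t+x}z(t,x)$ has a positive maximum over $R$ at some $(t,x)\in[s,S)\times(-\delta,\delta)$. For the rest of this step, functions are evaluated at that point, a hat denotes evaluation at $(\hat t,\hat x)$, and we write $F=F(t,x,w,w_x)$ and $\hat F=F(\hat t,\hat x,\hat w,\hat w_x)$. We have $z>0$ and $z_x=-z$, so
\begin{equation}\label{eq:touch}
w=\e^{M\eps}\hat w+z>0\qquad\text{and}\qquad\theta\e^{M\eps}\hat w_x=w_x+z>0 .
\end{equation}
By \eqref{eq:zero}, the second relation forces $\hat w>0$. Thus both points lie in $\{w>0\}$, where $w$ is a classical solution. The remaining conditions for a maximum read $z_t\le-(2L+1)z$ and $z_{xx}\le z$; the first is valid also for $t=s$. With \eqref{eq:w} they give
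\begin{equation}\label{eq:upper}
\theta^2\e^{M\eps}\hat F-F=z_t+\tfrac12z_{xx}<-2Lz .
\end{equation}

For a bound in the other direction, let $C_1,C_2$ denote constants that depend only on $T$, $L$, $M$ and $\max_Q(w+w_x)$. From \eqref{eq:touch} and $|\hat F|\le L$ we get
\[
|\hat w-w|\le z+C_1\eps,\qquad|\hat w_x-w_x|\le z+C_1\eps,\qquad\big|(\theta^2\e^{M\eps}-1)\hat F\big|\le C_1\eps .
\]
Hence, by the properties of $F$ on $B$ and by \eqref{eq:shift},
\begin{align*}
\theta^2\e^{M\eps}\hat F-F&\ge\kappa(\hat x-x)-L\big(|\hat t-t|+|\hat w-w|+|\hat w_x-w_x|\big)-C_1\eps\\
&\ge\big(\kappa(K-\delta)-C_2\big)\eps-2Lz .
\end{align*}
With $K\coloneqq\delta+C_2/\kappa$ this contradicts \eqref{eq:upper}, and \eqref{eq:comp} is proved.

\textbf{Step 3: conclusion.} Let $V\coloneqq[t_1,S)\times(-\delta,\delta)$ and take $(t,x)\in V$ with $w(t,x)>0$ and $t>t_1$. Dividing \eqref{eq:comp} by $\eps$ and letting $\eps\downarrow0$, with $\theta=1\pm\eps$, we find $\pm2(S-t)w_t\le Mw+(K\pm x)w_x$. Therefore
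\begin{equation}\label{eq:cone}
|w_t|\le\omega\coloneqq\frac{Mw+(K+\delta)w_x}{2(S-t)}\qquad\text{on $V\cap\{w>0\}$},
\end{equation}
where the points with $t=t_1$ are included by continuity. The function $\omega$ is continuous on $V$ and, by \eqref{eq:zero}, it vanishes wherever $w$ does.

Now let $(t,x)\in V$ be a zero of $w$. If $(t',x)\in V$ and $w(t',x)>0$, apply the mean value theorem between $t'$ and the nearest zero of $w(\cdot,x)$ in the direction of $t$. By \eqref{eq:cone}, $w(t',x)\le|t'-t|\,\omega(t'',x)$ for some $t''$ between $t$ and $t'$. So $w(t',x)=o(|t'-t|)$ as $t'\to t$, which means that $w_t(t,x)$ exists and is zero. Thus $|w_t|\le\omega$ on all of $V$, and $w_t$ is continuous at the zeros of $w$. It is continuous on $\{w>0\}$ by hypothesis.
\end{proof}

\section{Differentiability of \texorpdfstring{$v$}{v} at the boundary \texorpdfstring{$a$}{a}}\label{sec:a}

At the stopping boundary the lemma applies at once, because $v_x$ is known to be continuous.

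\begin{theorem}\label{thm:a}
If $t_0\in[0,T)$ and $a(t_0)\in\cO$, then $v$ is of class $C^1$ near $(t_0,a(t_0))$.
\end{theorem}

\begin{proof}
Let $w=v-g$, $\beta=a$ and $x_0=a(t_0)$, and let $U\subseteq\cI$ be a small neighbourhood of $(t_0,x_0)$. By Proposition \ref{prop:known}, $w$ and $w_x$ are continuous and non-negative. By \eqref{eq:PDE}, $w$ is a classical solution of \eqref{eq:w} on $\{w>0\}=U\cap\{x>a(t)\}$, with
\[
F(t,x,u,q)=\mu(x)q-ru+\Theta(t,x).
\]
This function is locally Lipschitz, and $F_x$ and $F_q$ are continuous. Since $x_0\le\underline\Theta(t_0)$, Assumption \ref{ass:3}(i) gives $F_x(t_0,x_0,0,0)=h_x(t_0,x_0)>0$. So \eqref{eq:plus} holds, and $v=w+g$ is $C^1$ near $(t_0,x_0)$ by Lemma \ref{lem:key}.
\end{proof}

\section{Smooth-fit and differentiability of \texorpdfstring{$v_x$}{vx} at the boundary \texorpdfstring{$b$}{b}}\label{sec:b}

Before using the lemma for $\alpha_0-v_x$, we need continuity of $v_{xx}$. Above $b$, the inequality \eqref{eq:VI} is a lower bound for $v_t$. Monotonicity of $v_x$ in time carries this bound below $b$, where \eqref{eq:PDE} turns it into an upper bound for $v_{xx}$. Let $H\coloneqq\mu v_x-rv+h$, which is continuous on $[0,T)\times\cO$.

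\begin{proposition}\label{prop:fit}
For every $(t,x)\in\cC\cap\cI$,
\begin{equation}\label{eq:fit}
0\le\tfrac{\sigma^2(x)}{2}v_{xx}(t,x)\le H(t,b(t))-H(t,x).
\end{equation}
Consequently, $v_{xx}$ exists and is continuous throughout $\cC$.
\end{proposition}

\begin{proof}
The lower bound holds because $v_x$ is non-decreasing in $x$. Fix $y>b(t)$. A neighbourhood of $(t,y)$ lies above $b$, hence in $\cC$. There $v_x=\alpha_0$, so \eqref{eq:VI} reads $v_t\ge-H$ a.e. For small $\eps>0$ we obtain
\[
v(t+\eps,x)-v(t,x)\ge v(t+\eps,y)-v(t,y)\ge-\int_t^{t+\eps}H(s,y)\,\ud s .
\]
The first inequality holds because $v(s,y)-v(s,x)=\int_x^yv_x(s,\xi)\,\ud\xi$ is non-increasing in $s$. The second follows by integration in time at almost every level near $y$, and then at $y$ itself by continuity of $v$ and $H$. Dividing by $\eps$ and letting first $\eps\downarrow0$ and then $y\downarrow b(t)$, we get $v_t(t,x)\ge-H(t,b(t))$. Since $\frac{\sigma^2}{2}v_{xx}=-v_t-H$ at $(t,x)$ by \eqref{eq:PDE}, this proves \eqref{eq:fit}.

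As $H$ and $b$ are continuous, \eqref{eq:fit} shows that $v_{xx}(t,x)\to0$ when $(t,x)\in\cC\cap\cI$ tends to a point $(t_0,b(t_0))$ with $t_0<T$. Above $b$ we have $v_{xx}=0$. By the mean value theorem $v_{xx}$ exists and vanishes on the curve $b$ as well, so it is continuous there.
\end{proof}

\begin{theorem}\label{thm:b}
The function $v_x$ belongs to $C^1(\cC)$.
\end{theorem}

\begin{proof}
We know that $v_x$ is $C^1$ on $\cC\cap\cI$ and constant above $b$. So let $t_0<T$ and $x_0=b(t_0)$, and take $w=\alpha_0-v_x\ge0$, $\beta=b$ and $U=\cC$. By Proposition \ref{prop:fit}, $w_x=-v_{xx}$ is continuous and non-positive on $U$. By \eqref{eq:PDEx}, $w$ is a classical solution of \eqref{eq:w} on $\{w>0\}=U\cap\{x<b(t)\}$, with
\[
F(t,x,u,q)=(\mu+\sigma\sigma_x)(x)\,q+(r-\mu_x(x))(\alpha_0-u)-h_x(t,x).
\]
Again $F$ is locally Lipschitz, and $F_x$ and $F_q$ are continuous. Moreover,
\[
F_x(t_0,x_0,0,0)=-\alpha_0\mu_{xx}(x_0)-h_{xx}(t_0,x_0)<0,
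\]
because $\mu_{xx}(x_0)$ and $h_{xx}(t_0,x_0)$ are non-negative and, by Assumption \ref{ass:3}(iii), not both zero. So \eqref{eq:minus} holds, and $v_x$ is $C^1$ near $(t_0,x_0)$ by Lemma \ref{lem:key}.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete. We close with a further consequence of \eqref{eq:comp}.

\begin{corollary}\label{cor:lip}
Under Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3}, $b$ is locally Lipschitz on $[0,T)$ and $a$ is locally Lipschitz on $\{t\in[0,T):a(t)\in\cO\}$.
\end{corollary}

\begin{proof}
By the proofs of Theorems \ref{thm:a} and \ref{thm:b}, it suffices to show that the curve $\beta$ in Lemma \ref{lem:key} is Lipschitz near $t_0$. Since $\phi$ is smooth, we may use the normalisation and notation of the proof of that lemma. Fix $S'\in(t_0,S)$ and $s\in(t_1,S')$, and let $t\in[s,S']$. If $\beta(t)<x\le\delta$, then \eqref{eq:comp} gives $w(\hat t,\hat x)>0$, that is, $\beta(\hat t)<\hat x$. Letting $x\downarrow\beta(t)$ and using $|\hat t-t|\ge\eps(S-S')$, we obtain
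\[
\beta(\hat t)-\beta(t)\le(K+\delta)\eps\le\frac{K+\delta}{S-S'}\,|\hat t-t| .
\]
Any two distinct and sufficiently close times in $[s,S']$ can serve as $t$ and $\hat t$, in either order. Hence $\beta$ is Lipschitz on $[s,S']$ with a constant independent of $s$, and by continuity it is Lipschitz on $[t_1,S']$.
\end{proof}

\end{document}
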